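\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Liquid Time-constant Networks as Universal Approximators:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hasani, Lechner, Amini, Rus and Grosu that liquid time-constant (LTC) recurrent neural networks approximate the finite-time trajectories of every $C^1$ dynamical system, uniformly over a compact set of initial values. Our hidden neurons receive no synapses. As they relax to rest, they retain both the initial value and the elapsed time, and this is all that the output neurons need in order to follow the trajectory. The error in each output then solves one stable scalar linear equation. Beyond calculus, the proof uses only the Stone--Weierstrass theorem and the continuity of the flow. The network has nonnegative weights, a single reversal potential and an affine initialization.
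\end{abstract}

\section{Introduction}

A continuous-time recurrent neural network (CTRNN) is a system of ordinary differential equations whose variables are the states of hidden and output neurons. \citet{fn93} showed that the outputs of such networks can follow the trajectories of any $C^1$ dynamical system for a finite time. In a liquid time-constant (LTC) RNN, a synapse acts through a conductance, so it changes the time-constant of the neuron that it drives. \citet{hasani18} formalized this model and established the corresponding approximation theorem, to which they returned in \citep{hasani21}.

The proofs in these two papers are the only ones that we know for LTC networks, and both follow Funahashi and Nakamura. One approximates the vector field by a feed-forward network on a neighborhood of the trajectories, and compares the two flows by a Gr\"onwall estimate. One then embeds the approximate system in a larger recurrent one, and compares flows a second time. The varying time-constant has to meet several smallness conditions along the way, and global existence needs a lemma of its own.

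We instead approximate the input that an output neuron needs, as a function of the initial value $a$ and the time $t$. Neurons without incoming synapses already provide these two variables, because the map $(a,t)\mapsto e^{-t}(a,1)$ is injective. The network therefore needs no feedback, and its equations are linear when solved in order. This removes the neighborhood, the Lipschitz constants, both flow comparisons and the existence lemma. We also prove the feed-forward approximation that we need, where the earlier proofs cite it.

The ingredients have precedents. The affine initialization is that of \citet{fn93}. Weak synapses are used by \citet{hasani18}, and a related scaling of conductances appears for resistive networks in \citep{sm24}. Stable linear dynamics followed by a nonlinear readout, justified by the Stone--Weierstrass theorem, is the scheme of \citet{bc85} for input-driven filters; see \citep{aor26} for a recent universality theorem for CTRNNs in that setting. Keeping the initial value or a clock in extra coordinates is a standard device, familiar for instance from augmented neural ODEs \citep[Sec.~2.4]{kidger22}. Lemma~\ref{lem:dense} is a form of the classical feed-forward theorem \citep{cybenko89,funahashi89,hsw89}, and its proof combines sums of exponentials \citep{ds84} with a staircase of sigmoids \citep{hsw89}. Our contribution is the direct route from these ideas to the LTC theorem.

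We recall the model (Sec.~2) and give the complete proof (Sec.~3). We then use the known bounds on the states of an LTC network to explain the hypotheses of the theorem (Sec.~4).

\section{Liquid Time-constant RNNs}

In the model of \citet{hasani18}, the state $V_i$ of neuron $i$ obeys
\begin{equation}
\label{eq:model}
C_i\dot V_i=G_i(V_{leak_i}-V_i)+\sum_j w_{ij}\,\sigma\big(\gamma_{ij}(V_j+\mu_{ij})\big)\,(E_{ij}-V_i).
\end{equation}
Here $C_i>0$ is a capacitance, $G_i>0$ a leak conductance and $V_{leak_i}$ a resting potential. The chemical synapse from $j$ to $i$ has weight $w_{ij}\ge0$, gain $\gamma_{ij}$, offset $\mu_{ij}$ and reversal potential $E_{ij}$. There are $N$ hidden neurons, with states $h=(h_1,\dots,h_N)$, and $n$ output neurons, with states $u=(u_1,\dots,u_n)$. Synapses start at hidden neurons and may end at neurons of either kind. The model also permits gap junctions, which we do not need.

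The usual sigmoid is $\sigma(s)=1/(1+e^{-s})$. We allow any continuous nondecreasing $\sigma$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Our network will have $C_i=G_i=\gamma_{ij}=1$, $\mu_{ij}=0$ and a common reversal potential $E_{ij}=E$. Its state $z=(u,h)$ thus also satisfies the matrix form of the model,
\begin{equation}
\label{eq:matrix}
\dot z=-\big(1/\tau+W\sigma(z)\big)\odot z+A+\big(W\sigma(z)\big)\odot B,
\end{equation}
where $\odot$ is the entrywise product, $\tau=1$, $W=(w_{ij})$, $A$ is the vector of resting potentials and $B=(E,\dots,E)$.

\section{LTC RNNs with uncoupled hidden units are universal approximators}

This section proves the approximation theorem of \citet{hasani18}. We write $|\cdot|$ for the Euclidean norm.

\begin{theorem}
\label{thm:main}
Let $S\subset\R^n$ be open, $F:S\to\R^n$ a $C^1$-mapping, $D\subset S$ compact and $I=[0,T]$. Suppose that for each $a\in D$ the solution $x(a,t)$ of $\dot x=F(x)$, $x(0)=a$, is defined on $I$. Then for every $\epsilon>0$ there is an LTC RNN with $n$ output units and finitely many hidden units such that, for every $a\in D$ and a suitable initial state of the network,
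\[
\max_{t\in I}|x(a,t)-u(t)|<\epsilon .
\]
One can take $u(0)=a$ and let $h(0)$ be an affine function of $a$.
\end{theorem}

We rely on two textbook facts. The first is the Stone--Weierstrass theorem: an algebra of real continuous functions on a compact metric space that contains the constants and separates points is uniformly dense among all real continuous functions on that space \citep[Thm.~7.32]{rudin76}. The second is that the solution $x(a,t)$ of a $C^1$ system is jointly continuous in $(a,t)$ where it is defined \citep[Ch.~8]{hs74}. We begin with a lemma.

\begin{lemma}
\label{lem:dense}
Every continuous function $D\times I\to\R$ is a uniform limit of finite sums
\begin{equation}
\label{eq:sums}
b_0+\sum_{j\ge1} b_j\,\sigma\big(\theta_j+e^{-t}\ell_j(a)\big),
\end{equation}
where $b_0\in\R$ and, for $j\ge1$, $b_j\ge0$, $\theta_j\in\R$ and $\ell_j:\R^n\to\R$ is affine.
\end{lemma}

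\begin{proof}
The functions $\exp(e^{-t}\ell(a))$, with $\ell$ affine, include the constant $1$ and are closed under products. They separate the points of $D\times I$: take $\ell=1$ if the times differ, and a coordinate function otherwise. By Stone--Weierstrass their span is dense. Since the sums \eqref{eq:sums} are closed under addition, it suffices to approximate one term $c\exp(e^{-t}\ell(a))$ with $c\neq0$. After replacing $\ell$ by $-\ell$ if $c<0$, this term is $\varphi(e^{-t}\ell(a))$, where $\varphi(s)=ce^{\operatorname{sign}(c)s}$ is strictly increasing.

Take $R>\max_D|\ell|$ and an integer $m\ge2$. Put $\eta=(\varphi(R)-\varphi(-R))/m$, and define $s_1<\dots<s_m$ by $\varphi(s_k)=\varphi(-R)+k\eta$. On $[-R,R]$, the staircase $\varphi(-R)+\eta\sum_k\mathbf 1[s\ge s_k]$ is within $\eta$ of $\varphi(s)$. Let $d$ be half the smallest gap between the $s_k$, and choose $\gamma>0$ so large that $\sigma(\gamma(s-s_k))$ is within $1/m$ of $\mathbf 1[s\ge s_k]$ whenever $|s-s_k|\ge d$. For each $s$ this leaves out at most one index $k$, for which the difference is at most $1$. Hence
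\[
\Big|\varphi(s)-\varphi(-R)-\eta\sum_{k=1}^m\sigma\big(\gamma(s-s_k)\big)\Big|\le3\eta
\qquad(|s|\le R).
\]
Substitute $s=e^{-t}\ell(a)$ and let $m\to\infty$.
\end{proof}

\subsection*{Proof of Theorem 1}

\begin{proof}
\emph{Part 1. The network.} Put $\delta=\epsilon/(2\sqrt n)$. The functions $g_i(a,t)=x_i(a,t)+F_i(x(a,t))$ are continuous on $D\times I$, and $\dot x_i=g_i-x_i$. Apply Lemma~\ref{lem:dense} to $g_1,\dots,g_n$, and collect all the pairs $(\theta_j,\ell_j)$ in one list of length $N$, giving unused pairs the coefficient zero. We obtain $A_i\in\R$ and $b_{ij}\ge0$ such that, on $D\times I$,
\begin{equation}
\label{eq:approx}
|A_i+p_i-g_i|\le\delta,
\qquad\text{where}\quad
p_i(a,t)=\sum_{j=1}^N b_{ij}\,\sigma\big(\theta_j+e^{-t}\ell_j(a)\big)\ge0 .
\end{equation}
By compactness we can choose $E>0$ so that $p_i|x_i|/E\le\delta$ on $D\times I$ for all $i$. Consider
\begin{align}
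\dot h_j&=\theta_j-h_j, & h_j(0)&=\theta_j+\ell_j(a),\label{eq:hidden}\\
\dot u_i&=A_i-u_i+\sum_{j=1}^N\frac{b_{ij}}{E}\,\sigma(h_j)\,(E-u_i), & u_i(0)&=a_i.\label{eq:output}
\end{align}
This is an LTC RNN \eqref{eq:model} with resting potentials $\theta_j$ and $A_i$, weights $b_{ij}/E$ and reversal potential $E$. None of its parameters depends on $a$.

\emph{Part 2. The error.} Fix $a\in D$ and $i$. Eq.~\eqref{eq:hidden} gives $h_j(t)=\theta_j+e^{-t}\ell_j(a)$. So Eq.~\eqref{eq:output} is the linear equation $\dot u_i=A_i+p_i-(1+p_i/E)u_i$, which has a unique solution on $I$. Subtracting $\dot x_i=g_i-x_i$, we find that $y=u_i-x_i$ satisfies
\[
\dot y=-(1+p_i/E)\,y+r,\qquad y(0)=0,
\qquad\text{where}\quad r=(A_i+p_i-g_i)-p_ix_i/E .
\]
Since $1+p_i/E\ge1$ and $|r|\le2\delta$, variation of constants yields
\[
|y(t)|\le\int_0^te^{-(t-s)}\,2\delta\,ds<2\delta\qquad(t\in I).
\]
This holds for every $i$, and therefore $\max_{t\in I}|x(a,t)-u(t)|<2\delta\sqrt n=\epsilon$.
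\end{proof}

\noindent REMARKS. The normalization of $\sigma$ is immaterial. For any bounded, continuous, nondecreasing, nonconstant $\sigma$, such as $\tanh$, Lemma~\ref{lem:dense} follows by rescaling the $b_j$ and shifting $b_0$. The $p_i$ may then be negative, so we also require $|p_i|\le E/2$. This doubles the final bound, which is offset by halving $\delta$.

The differential equation entered only through $x(a,0)=a$ and the continuity of $x$ and $\partial_tx$ on $D\times I$. With $g=x+\partial_tx$, the proof covers every family of curves with these properties, including the trajectories of time-dependent $C^1$ systems.

The network reproduces the trajectories on $D\times I$, as the theorem requires. Unlike the earlier construction, it contains no approximate copy of the vector field $F$. Like that construction, it gives no bound on $N$, and its parameters may grow as $\epsilon$ decreases.

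\section{Bounds on $\tau_{sys}$ and the states, and the hypotheses of the theorem}

This section is not needed for the proof. It checks two points on which we have made the statement of \citet{hasani18} explicit. The tool is a version of their bounds on time-constants and states.

\begin{lemma}
\label{lem:bounds}
In a network \eqref{eq:model}, put $q_{ij}=w_{ij}\sigma(\gamma_{ij}(V_j+\mu_{ij}))$ and $\tau_{sys,i}=C_i/(G_i+\sum_jq_{ij})$. Then
\[
\frac{C_i}{G_i+\sum_jw_{ij}}\le\tau_{sys,i}\le\frac{C_i}{G_i},
\]
and for $t\ge0$ the state $V_i(t)$ lies in the smallest interval containing $V_i(0)$, $V_{leak_i}$ and all $E_{ij}$.
\end{lemma}

\begin{proof}
The first claim follows from $0\le q_{ij}\le w_{ij}$. For the second, write Eq.~\eqref{eq:model} as
\[
\dot V_i=\frac{V_i^*-V_i}{\tau_{sys,i}},\qquad
V_i^*=\frac{G_iV_{leak_i}+\sum_jq_{ij}E_{ij}}{G_i+\sum_jq_{ij}} .
\]
At each time, $V_i^*$ is a weighted average of $V_{leak_i}$ and the $E_{ij}$. By variation of constants, $V_i(t)$ is a weighted average of $V_i(0)$ and the values $V_i^*(s)$, $0\le s\le t$.
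\end{proof}

First, we assumed that all solutions starting in $D$ exist on $I$. The original proof uses this when it takes the set of trajectories to be compact, and the assumption cannot be dropped. For $\dot x=x^2$, $D=[0,1]$ and $T=1$, the solutions with $a<1$ exist on $I$, but their endpoints $a/(1-a)$ are unbounded. By Lemma~\ref{lem:bounds}, the outputs of a fixed network that start within $\epsilon$ of $D$ are uniformly bounded, so they cannot follow all these solutions.

Second, the original paper places the entries of $A$ and $B$ in some finite interval $[-\alpha,\beta]$. Our network meets this condition. The interval belongs to the choice of network, since no range for the potentials can serve all targets: by Lemma~\ref{lem:bounds}, a network whose resting and reversal potentials are at most $\beta$ cannot follow $x(t)=t$ within $\epsilon$ once $T>\max(\beta,\epsilon)+\epsilon$.

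\section{Conclusions}

The universal approximation theorem for LTC RNNs follows from one density lemma and one scalar linear equation. It already holds for networks with uncoupled hidden neurons, nonnegative weights and a single reversal potential. Taking $E$ large also keeps every time-constant as close to $1$ as we wish, by Lemma~\ref{lem:bounds}. Any advantage of recurrence or of widely varying time-constants must therefore show in finer measures than finite-time universality, such as the size of the network.

\end{document}
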